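# Volterra Sweeping Processes with Multivalued Perturbations under a Single One-Sided Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the existence of absolutely continuous solutions for prox-regular sweeping processes with a Volterra term and a multivalued perturbation in a separable Hilbert space. One condition, tested on a selection along weakly convergent sequences, replaces four hypotheses that have so far been used separately: ball-compactness of the moving sets, a measure-of-noncompactness estimate, one-sided Lipschitz continuity with convex values, and Lipschitz continuity with nonconvex values. This answers a question of Jourani, Narváez and Vilches. The condition is stable under sums, so the theorem also covers mixtures of these classes. The proof rests on two selection theorems. A Lipschitz multifunction with closed values has a selection that obeys a measure-of-noncompactness estimate and whose discontinuities are met by any absolutely continuous curve only on a null set of times. A one-sided Lipschitz multifunction with closed convex values and linear growth has a selection that is asymptotically one-sided Lipschitz. A counterexample shows that the selection cannot be allowed to depend on the sequence. We illustrate the result with a fishery model.

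## 1 Introduction

The sweeping process of Moreau [18] describes a point dragged by a moving set in a Hilbert space $\mathcal H$. We are concerned with its version with memory and multivalued forcing,

$$
\begin{cases}
\dot x(t)\in -N(C(t);x(t))+f_1(t,x(t))+\displaystyle\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t)) & \text{a.e. } t\in I,\\
x(0)=x_0\in C(0),
\end{cases}\tag{1}
$$

where $I=[0,T]$ and the sets $C(t)$ are uniformly prox-regular. For $F\equiv\{0\}$, the well-posedness theory was developed by Colombo and Kozaily [6], Bouach, Haddad and Thibault [1], and Vilches [25].

In infinite dimensions, semicontinuity of $F$ does not suffice for existence, and four additional hypotheses have been used. Pérez-Aros, Torres-Valdebenito and Vilches [20] assume that the sets $C(t)$ are ball-compact. Jourani, Narváez and Vilches [13] treat upper semicontinuous convex-valued perturbations with $\beta(F(t,A))\le k_r(t)\beta(A)$, where $\beta$ is the Hausdorff measure of noncompactness; this forces the values of $F$ to be compact. Gaouir, Haddad and Thibault [9] allow nonconvex values but require Lipschitz continuity. Finally, one-sided Lipschitz perturbations in the sense of [7] are studied in [14] under one of the two compactness hypotheses. Jourani and Torres-Valdebenito [15] treat them without compactness, for convex values, in the setting of maximal monotone inclusions with nonlocal initial conditions. The first question raised in [13, Section 8] asks for a single condition of dissipative type that contains both the framework of [13] and that of [9].

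We give such a condition. In its simplest form, it asks for a selection $g$ of $F$ such that

$$
\limsup_{n}\,\langle g(t,x_n),x_n-x\rangle\le k(t)\limsup_n\|x_n-x\|^2\qquad\text{whenever } x_n\rightharpoonup x,\tag{2}
$$

and whose convex regularization lies in $F$ at almost every time along every absolutely continuous curve. Theorem 9 shows that this yields a solution of (1), with the a priori bounds of [13], and that each of the four hypotheses above implies the condition. The theorem also covers:

* sums $\sum_i\varphi_i(t,x)F_i(t,x)$ of perturbations from different classes, with bounded nonnegative coefficients that are merely continuous in $x$;
* nonconvex values under either hypothesis of [13], provided that at each point $F(t,\cdot)$ is either lower semicontinuous, or closed and convex-valued;
* non-Lipschitz $f_1$ and $f_2$, absolutely continuous moving sets, and Osgood moduli in place of linear ones.

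Inequalities like (2) come from the theory of pseudomonotone operators [3]. For ordinary differential equations, dissipativity and compactness were combined by Cellina [5], Volkmann [26] and Schmidt [22]. Mixed semicontinuity goes back to Olech [19] and Łojasiewicz [17], and was used for sweeping processes in [10]. For unconstrained inclusions, Tolstonogov [24] studied the sum of a Lipschitz multifunction and a mixed semicontinuous one.

The difficulty here is that (2) cannot be required of all selections, since this already fails when $F$ is constantly equal to the unit ball. A suitable selection has to be constructed, and Propositions 7 and 8 do so. To our knowledge, Propositions 7(iii) and 8 are new, and so is the resulting existence theorem for sums, even when $C\equiv\mathcal H$ and $f_2\equiv0$. The idea of solving a nonconvex inclusion by regularizing a discontinuous selection is due to Bressan [2]. We implement it through the scheme of Kuratowski and Ryll-Nardzewski [16], with balls of irregularly varying radius in place of Bressan's cones.

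Sections 2 and 3 contain the notation and the assumptions. The selection theorems are proved in Section 4. Section 5 contains the existence theorem and the counterexample, Section 6 the application, and Section 7 some concluding comments.

## 2 Mathematical preliminaries

Let $\mathcal H$ be a real separable Hilbert space with closed unit ball $\mathbb B$ and Borel $\sigma$-algebra $\mathcal B$. Let $\mathcal I$ be the Lebesgue $\sigma$-algebra of $I$. We use the projection and measurable selection theorems in the following form [4, Chapter III]: if $E\in\mathcal I\otimes\mathcal B$, then its projection on $I$ belongs to $\mathcal I$, and $E$ contains the graph of a measurable map defined on that projection. For nonempty closed sets we put
$$\operatorname{Haus}(A,B):=\sup_{z\in\mathcal H}|\operatorname{dist}(z,A)-\operatorname{dist}(z,B)|.$$

We write $N(S;x)$ for the Clarke normal cone. If $S$ is uniformly $\rho$-prox-regular, then [21]

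$$
\langle\zeta,y-x\rangle\le\frac{\|\zeta\|}{2\rho}\|y-x\|^2\qquad\text{for all } x,y\in S,\ \zeta\in N(S;x).\tag{3}
$$

Conversely, if $x\in S$ and $\langle\zeta,y-x\rangle\le\sigma\|y-x\|^2$ for some $\sigma\ge0$ and all $y\in S$, then $\zeta\in N(S;x)$. We need only one result on sweeping processes.

**Proposition 1** (Edmond and Thibault [8, Proposition 1]). *Let the sets $C(t)$ be nonempty, closed and uniformly $\rho$-prox-regular. Assume that $\operatorname{Haus}(C(t),C(s))\le\int_s^tL_C$ for $s\le t$, where $L_C\in L^1(I;\mathbb R_+)$. For $[t_0,t_1]\subset I$, $u\in L^1([t_0,t_1];\mathcal H)$ and $z\in C(t_0)$, the problem*
$$\dot x(t)\in-N(C(t);x(t))+u(t),\qquad x(t_0)=z,$$
*has a unique absolutely continuous solution. It satisfies $x(t)\in C(t)$ for all $t$, and $\|\dot x-u\|\le\|u\|+L_C$ a.e.*

For bounded $A\subset\mathcal H$, let $\beta(A)$ be the infimum of the $s>0$ such that finitely many balls of radius $s$ cover $A$.

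**Lemma 2.** *Let $x_n\rightharpoonup x$, let $\delta:=\limsup_n\|x_n-x\|$, and let $(y_n)$ be bounded. Then*
$$\beta(\{x_n\})\le\delta\qquad\text{and}\qquad\limsup_n\,\langle y_n,x_n-x\rangle\le\beta(\{y_n\})\,\delta.$$

*Proof.* A ball with center $x$ and radius larger than $\delta$ contains all but finitely many $x_n$, which gives the first inequality. If the balls of radius $s$ centered at $z_1,\dots,z_N$ cover $\{y_n\}$, then
$$\langle y_n,x_n-x\rangle\le\max_i\langle z_i,x_n-x\rangle+s\|x_n-x\|,$$
and the maximum tends to zero. ∎

**Lemma 3.** *Let $y_n\rightharpoonup y$ in $L^1(I;\mathcal H)$, with $\sup_n\|y_n(t)\|<\infty$ a.e. Then, for a.e. $t$, the vector $y(t)$ lies in the closed convex hull of the weak subsequential limits of $(y_n(t))$.*

*Proof.* By Mazur's lemma, suitable convex combinations of the tails of $(y_n)$ converge to $y$ a.e. Hence, for a.e. $t$, we have $\langle y(t),p\rangle\le\limsup_n\langle y_n(t),p\rangle$ for all $p\in\mathcal H$. The right-hand side equals $\langle y',p\rangle$ for some weak subsequential limit $y'$. The separation theorem concludes the proof. ∎

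We call a set $Z\subset I\times\mathcal H$ **thin** if $\{t:(t,x(t))\in Z\}$ is a null set for every $x\in\operatorname{AC}(I;\mathcal H)$. Countable unions of thin sets are thin, and so is $E\times\mathcal H$ when $E$ is null.

For $g\colon I\times\mathcal H\to\mathcal H$, the **convex regularization** of $g$ is

$$
\mathcal Kg(t,x):=\overline{\operatorname{co}}\,\{y:\ g(t,x_n)\rightharpoonup y\text{ for some sequence } x_n\to x\}.
$$

This set is weakly compact if $g(t,\cdot)$ is locally bounded. It equals $\{g(t,x)\}$ if $g(t,\cdot)$ is continuous at $x$.

A multifunction $G\colon\mathcal H\rightrightarrows\mathcal H$ is **closed at $x$** if $x_n\to x$, $y_n\in G(x_n)$ and $y_n\rightharpoonup y$ imply $y\in G(x)$. It is **lower semicontinuous at $x$** if $\operatorname{dist}(y,G(\cdot))$ is upper semicontinuous at $x$ for every $y$.

## 3 Technical assumptions

We fix a continuous, concave, nondecreasing function $\omega\colon\mathbb R_+\to\mathbb R_+$ with

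$$
\omega(0)=0,\qquad\omega(s)\ge s,\qquad\int_0^1\frac{ds}{\omega(s)}=\infty.
$$

The basic case is $\omega(s)=s$. Concavity gives $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$.

All moduli and growth coefficients below are nonnegative and integrable, and exceptional null sets of times do not depend on the state variable. Changing the data on such a set does not affect (1). We therefore set the perturbations equal to zero there whenever convenient.

**$(\mathcal H^C)$** The moving set satisfies the hypotheses of Proposition 1.

We call $G\colon I\times\mathcal H\rightrightarrows\mathcal H$ **asymptotically dissipative** if for every $r>0$ there is $k_r\in L^1(I)$ with the following property for a.e. $t$. Whenever $x_n\in r\mathbb B$, $x_n\rightharpoonup x$, $\operatorname{dist}(x_n,C(t))\to0$, and $(y_n)$ is a bounded sequence with $y_n\in G(t,x_n)$, one has

$$
\limsup_n\,\langle y_n,x_n-x\rangle\le k_r(t)\,\delta\,\omega(\delta),\qquad\text{where }\delta:=\limsup_n\|x_n-x\|.\tag{4}
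$$

The definition applies in particular to single-valued maps.

**$(\mathcal H_1^f)$** The map $f_1\colon I\times\mathcal H\to\mathcal H$ is measurable in $t$, norm-to-weak continuous in $x$, and asymptotically dissipative. Moreover, $\|f_1(t,x)\|\le a_1(t)(1+\|x\|)$.

**$(\mathcal H_2^f)$** Let $D:=\{(t,s)\in I^2:s\le t\}$. The map $f_2\colon D\times\mathcal H\to\mathcal H$ is measurable in $(t,s)$ and continuous in $x$, and $\|f_2(t,s,x)\|\le a_2(t,s)(1+\|x\|)$ with $a_2\in L^1(D)$. For every $r>0$ there is $\kappa_r\in L^1(D)$ such that, for a.e. $(t,s)$,
$$\beta(f_2(t,s,A))\le\kappa_r(t,s)\,\omega(\beta(A))\qquad\text{for all }A\subset C(s)\cap r\mathbb B.$$

Our only assumption on the multivalued perturbation is the following.

**$(\mathcal H^F_{\rm sel})$** There is an asymptotically dissipative map $g\colon I\times\mathcal H\to\mathcal H$, measurable in $t$ for each $x$, such that $\|g(t,x)\|\le c(t)\|x\|+d(t)$ and
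$$\mathcal Kg(t,x)\subset F(t,x)\qquad\text{for all }(t,x)\text{ outside a thin set.}$$

We shall derive it from the more familiar conditions below. In each of them, $F$ has nonempty closed values and $F(\cdot,x)$ is measurable for every $x$.

**$(\mathcal H^F_{\rm usc})$** For a.e. $t$ and all $x$, the set $F(t,x)$ is convex and contained in $(c(t)\|x\|+d(t))\mathbb B$, and $F(t,\cdot)$ is closed at $x$.

**$(\mathcal H^F_{\rm mix})$** The functions $(t,x)\mapsto\operatorname{dist}(y,F(t,x))$ are $\mathcal I\otimes\mathcal B$-measurable, and $\operatorname{dist}(0,F(t,x))\le a(t)(1+\|x\|)$ with $a>0$. For a.e. $t$ and each $x$, either $F(t,\cdot)$ is lower semicontinuous at $x$, or it is closed at $x$ and $F(t,x)$ is convex.

**$(\mathcal H^F_{\rm osl})$** For every $r>0$ there is $L_r\in L^1(I)$ such that, for a.e. $t$, all $x,z\in r\mathbb B$ and all $y'\in F(t,z)$, some $y\in F(t,x)$ satisfies
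$$\langle y-y',x-z\rangle\le L_r(t)\|x-z\|^2.$$

**$(\mathcal H^F_{\rm lip})$** One has $\operatorname{dist}(0,F(t,x))\le a(t)(1+\|x\|)$ with $a>0$. For every $r>0$ there is $\ell_r\in L^1(I)$ such that, for a.e. $t$,
$$\operatorname{Haus}(F(t,x),F(t,z))\le\ell_r(t)\,\omega(\|x-z\|)\qquad\text{for all }x,z\in r\mathbb B.$$

Under $(\mathcal H^F_{\rm lip})$, the function $\operatorname{dist}(y,F(t,x))$ is measurable in $t$ and continuous in $x$. Hence $(\mathcal H^F_{\rm lip})$ implies $(\mathcal H^F_{\rm mix})$.

## 4 Preliminary lemmas

We first observe that both compactness hypotheses of [13] imply (4).

**Lemma 4.** *A map $G\colon I\times\mathcal H\rightrightarrows\mathcal H$ is asymptotically dissipative in each of the following cases:*

1. *the sets $C(t)\cap r\mathbb B$ are compact for all $t$ and $r$;*
2. *for every $r>0$ there is $k_r\in L^1(I)$ with $\beta(G(t,A))\le k_r(t)\omega(\beta(A))$ for a.e. $t$ and all $A\subset r\mathbb B$.*

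*Proof.* In the first case, a bounded sequence with $\operatorname{dist}(x_n,C(t))\to0$ is relatively compact. Thus $x_n\to x$, and the left-hand side of (4) vanishes. The second case follows from Lemma 2 with $A=\{x_n\}$. ∎

**Lemma 5.** *Let $F_1$ and $F_2$ satisfy $(\mathcal H^F_{\rm sel})$. Let $\varphi\colon I\times\mathcal H\to\mathbb R_+$ be bounded, measurable in $t$ and continuous in $x$. Then $F_1+F_2$, $\varphi F_1$ and every multifunction containing $F_1$ satisfy $(\mathcal H^F_{\rm sel})$.*

*Proof.* Let $g_1,g_2$ be the corresponding maps. Measurability and linear growth pass to $g_1+g_2$ and $\varphi g_1$. So does (4), because the upper limit is subadditive and the right-hand side of (4) is nonnegative.

By passing to subsequences, every weak limit of $(g_1+g_2)(t,x_n)$ with $x_n\to x$ lies in $\mathcal Kg_1(t,x)+\mathcal Kg_2(t,x)$. This set is convex and weakly compact, so it contains $\mathcal K(g_1+g_2)(t,x)$. In the same way, $\mathcal K(\varphi g_1)\subset\varphi\,\mathcal Kg_1$. Finally, the union of two thin sets is thin. ∎

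The next lemma supplies the thin sets that we need.

**Lemma 6.** *There is a Borel function $w\colon I\to[1,3/2]$ such that $\{t:w(t)=\psi(t)\}$ is null for every absolutely continuous $\psi\colon I\to\mathbb R$.*

*Proof.* Let $\epsilon_n(t)\in\{0,1\}$ be the parity of $\lfloor4^nt\rfloor$, and put $w:=1+\sum_{n\ge1}3^{-n}\epsilon_n$. Suppose that $\epsilon_n(s)\ne\epsilon_n(t)$, and let $l\le n$ be the first index at which the digits differ. Then
$$|w(s)-w(t)|\ge3^{-l}-\sum_{i>l}3^{-i}\ge\tfrac12\,3^{-n}.$$

If $E:=\{w=\psi\}$ has positive measure, choose a density point $t\in E\cap(0,T)$ at which $\psi$ is differentiable. On half of the interval $[t,t+2\cdot4^{-n}]$, the function $\epsilon_n$ differs from $\epsilon_n(t)$. For large $n$, this half contains a point $s_n\in E$. Then
$$\frac{|\psi(s_n)-\psi(t)|}{|s_n-t|}\ge\frac14\Big(\frac43\Big)^n\longrightarrow\infty,$$
a contradiction. ∎

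We can now prove the first selection theorem.

**Proposition 7.** *Let $F$ satisfy $(\mathcal H^F_{\rm mix})$. Then $F$ has a selection $g$, measurable in $t$ for each $x$, such that:*

*(i) $\|g(t,x)\|\le a(t)(5+\|x\|)$;*

*(ii) $\mathcal Kg(t,x)\subset F(t,x)$ outside a thin set;*

*(iii) if $F$ satisfies $(\mathcal H^F_{\rm lip})$, then for every $r>0$, a.e. $t$ and all $A\subset r\mathbb B$,*
$$\beta(g(t,A))\le(5+r)\big(3\ell_{r+2}(t)+2a(t)\big)\,\omega(\beta(A)).$$

*Proof.* Replacing $F$ by $F/a$ and $\ell_r$ by $\ell_r/a$, we may assume that $a\equiv1$. Integrability in $t$ plays no role in this proof.

*Step 1: Construction.* Let $Q\subset\mathcal H$ be countable and dense. Enumerate $Q\times(\mathbb Q\cap(0,\frac12])\times Q$ as $(z_k,s_k,y_k)_{k\ge1}$. With $w$ from Lemma 6, put

$$
U_k(t):=\{x:\|x-z_k\|<s_kw(t)\},\qquad Z:=\bigcup_k\{(t,x):\|x-z_k\|=s_kw(t)\}.
$$

The set $Z$ is thin, because $\|x(\cdot)-z_k\|/s_k$ is absolutely continuous whenever $x(\cdot)$ is.

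We define $g_0(t,x),g_1(t,x),\dots$ recursively. Call an index $k$ *eligible at stage $i$* for $(t,x)$ if:

* (E1) $x\in U_k(t)$;
* (E2) $\operatorname{dist}(y_k,F(t,x'))<2^{-i}$ for all $x'\in U_k(t)$;
* (E3) $\|y_k\|<2+\|z_k\|$ if $i=0$, and $\|y_k-g_{i-1}(t,x)\|<2^{1-i}$ if $i\ge1$.

Set $g_i(t,x):=y_k$ for the least eligible $k$. If there is none, the recursion stops. By (E1) and (E2), $\operatorname{dist}(g_i(t,x),F(t,x))<2^{-i}$ whenever $g_i(t,x)$ is defined. We now define $g(t,x)\in F(t,x)$ as follows.

* If the recursion never stops, put $g(t,x):=\lim_ig_i(t,x)$, which exists by (E3).
* If $g_i(t,x)$ is its last term, choose $g(t,x)\in F(t,x)$ at distance less than $2^{-i}$ from $g_i(t,x)$.
* If $g_0(t,x)$ is undefined, choose $g(t,x)\in F(t,x)$ of norm less than $2+\|x\|$.

Then

$$
\|g(t,x)-g_i(t,x)\|\le2^{1-i}\qquad\text{whenever } g_i(t,x)\text{ is defined.}\tag{5}
$$

Since $\|g_0(t,x)\|<3+\|x\|$ by (E1) and (E3), assertion (i) follows.

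The set of times at which (E2) fails is the projection of a set in $\mathcal I\otimes\mathcal B$, hence measurable. By induction, each $g_i(\cdot,x)$ has a measurable domain and is measurable on it. By the measurable selection theorem, the last two choices above can be made measurably in $t$ for each fixed $x$.

We shall use the following observation twice.

(O) *Suppose that $i=0$ or that $g_{i-1}(t,x)$ is defined. Then there are points $y\in Q$, arbitrarily close to $F(t,x)$, such that (E3) holds for every triple $(z,s,y)$ with $\|z-x\|\le\frac12$.*

Indeed, for $i=0$ the set $F(t,x)$ meets the open ball of radius $\frac32+\|x\|$ about the origin. For $i\ge1$ it meets the open ball of radius $2^{1-i}$ about $g_{i-1}(t,x)$.

*Step 2: Proof of (ii).* Let $(t,x)\notin Z$. If $F(t,\cdot)$ is closed at $x$ and $F(t,x)$ is convex, the inclusion in (ii) holds for any selection.

Suppose instead that $F(t,\cdot)$ is lower semicontinuous at $x$. We show by induction that each $g_i(t,\cdot)$ is defined and constant near $x$. Choose $y$ by (O) with $\operatorname{dist}(y,F(t,x))<2^{-i}$. This inequality persists in a neighborhood of $x$. Hence the triple $(z,s,y)$ is eligible if $s$ is small and $\|z-x\|<s$, and so $g_i(t,x)$ is defined.

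Let $k$ be the least eligible index, and consider the finitely many indices $l\le k$. The truth value of (E1) is constant near $x$, because $(t,x)\notin Z$. Condition (E2) does not involve $x$. The truth value of (E3) is constant near $x$ by the induction hypothesis. Thus $k$ remains the least eligible index near $x$, which completes the induction.

By (5), $g(t,\cdot)$ is continuous at $x$. Therefore $\mathcal Kg(t,x)=\{g(t,x)\}\subset F(t,x)$.

*Step 3: Proof of (iii).* Fix $t$, a set $A\subset r\mathbb B$ and a rational $s>\beta(A)$. Put $\ell:=\ell_{r+2}(t)$ and $\eta:=\ell\,\omega(3s)+2s$. We claim that

$$
\beta(g(t,A))\le(5+r)\eta.\tag{6}
$$

For $\eta\ge1$ this follows from (i). Otherwise $s<\frac12$, and there is $j\ge0$ with $2^{-j-1}\le\eta<2^{-j}$. We show by induction on $i\le j$ that $g_i(t,\cdot)$ is defined on $A$ and takes finitely many values there.

Split $A$ into finitely many nonempty pieces $A'$ such that each piece lies in an open ball of radius $s$ with center $z\in Q$ and, if $i\ge1$, $g_{i-1}(t,\cdot)$ is constant on it. Fix a piece and a point $x_*\in A'$. Choose $y$ by (O) at $x_*$, with
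$$\operatorname{dist}(y,F(t,x_*))<2^{-i}-\ell\,\omega(3s).$$

Let $k$ be the index of $(z,s,y)$. The ball $U_k(t)$ contains $A'$ and has diameter at most $3s$, so it lies in $(r+2)\mathbb B$. Thus (E2) follows from $(\mathcal H^F_{\rm lip})$, and $k$ is eligible at every point of $A'$. Consequently $g_i(t,A')\subset\{y_1,\dots,y_k\}$, which completes the induction.

Now (5) gives $\beta(g(t,A))\le2^{1-j}\le4\eta$, and (6) is proved. Since $\eta\le(3\ell+2)\omega(s)$, letting $s\downarrow\beta(A)$ yields (iii). ∎

A one-sided Lipschitz condition gives no control of norms, and for different reference points it may be realized by different elements of $F(t,x)$. The second selection theorem finds one element that serves for a whole sequence of finite-dimensional approximations of $x$.

**Proposition 8.** *Let $F$ satisfy $(\mathcal H^F_{\rm osl})$ and have convex values contained in $(c(t)\|x\|+d(t))\mathbb B$. Then $F$ has a selection $g$, measurable in $t$ for each $x$, such that for a.e. $t$, every integer $r\ge1$ and every sequence $x_k\rightharpoonup x$ in $r\mathbb B$,*

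$$
\limsup_k\,\langle g(t,x_k),x_k-x\rangle\le\max\{L_1(t),\dots,L_r(t)\}\,\limsup_k\|x_k-x\|^2.
$$

*Proof.* If $\dim\mathcal H<\infty$, any selection measurable in $t$ will do. Otherwise, fix an orthonormal basis. Let $P_n$ be the orthogonal projection onto the span $\mathcal H_n$ of its first $n$ vectors.

*Step 0: Normalization.* For an integer $r\ge1$, put $M:=1+rc+d+rL_r$ and

$$
\Phi(t,x):=\frac{F(t,rx)-L_r(t)\,rx}{M(t)}\subset\mathbb B,\qquad x\in\mathbb B.
$$

We shall construct a selection $\phi$ of $\Phi$, measurable in $t$, such that

$$
\limsup_k\,\langle\phi(t,x_k),x_k-x\rangle\le0\qquad\text{whenever } x_k\rightharpoonup x\text{ in }\mathbb B.\tag{7}
$$

Then $g^r(t,x):=M(t)\phi(t,x/r)+L_r(t)x$ is a selection of $F$ on $r\mathbb B$, and it satisfies the required inequality with constant $L_r(t)$. Define $g(t,x):=g^r(t,x)$, where $r$ is the least positive integer with $\|x\|\le r$. A bounded sequence splits into finitely many parts on which this integer is constant, so $g$ has the stated property.

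We omit $t$ until Step 3. Put $h(x,p):=\min_{y\in\Phi(x)}\langle y,p\rangle$. This function is positively homogeneous and $1$-Lipschitz in $p$, and $(\mathcal H^F_{\rm osl})$ gives

$$
h(x,x-z)\le h(z,x-z)\qquad\text{for all }x,z\in\mathbb B.\tag{8}
$$

*Step 1: Choice of projections.* For $n,j\ge1$, fix a finite set $S_{n,j}\subset\mathcal H_n\cap\mathbb B$ that is a $4^{-j}$-net of $\mathcal H_n\cap\mathbb B$. For $z,q\in S_{n,j}$, choose $y(z,q)\in\Phi(z)$ with $\langle y(z,q),q\rangle=h(z,q)$. Let $\nu_j(n)$ be the least integer larger than $n$ such that

$$
\|y(z,q)-P_{\nu_j(n)}\,y(z,q)\|\le2^{-j}\qquad\text{for all }z,q\in S_{n,j}.\tag{9}
$$

For $x\in\mathbb B$, put $n_0(x):=0$, and let $n_j(x)$ be the least $n>n_{j-1}(x)$ such that

$$
\|(P_{\nu_j(n)}-P_n)x\|\le2^{-j}.\tag{10}
$$

Such an $n$ exists by the usual pigeonhole argument. Starting from $n_{j-1}(x)+1$ and applying $\nu_j$ repeatedly, we obtain $4^j$ mutually orthogonal blocks of $x$, and one of them has squared norm at most $4^{-j}$. This also bounds $n_j(x)$ in terms of $j$ and $n_{j-1}(x)$ alone. By induction,

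$$
j\le n_j(x)\le N_j\qquad\text{for all }x\in\mathbb B,\tag{11}
$$

with finite numbers $N_j$ independent of $x$.

*Step 2: An estimate for arbitrary weights.* Fix $x\in\mathbb B$ and write $n_j=n_j(x)$. We claim that, for all $m\ge1$ and $\alpha_1,\dots,\alpha_m\ge0$,

$$
h\Big(x,\sum_{j=1}^m\alpha_j(x-P_{n_j}x)\Big)\le24\sum_{j=1}^m2^{-j}\alpha_j.\tag{12}
$$

By continuity we may assume $\alpha_1>0$. Write $x=v_0+\dots+v_m$ with the orthogonal blocks

$$
v_0:=P_{n_1}x,\qquad v_i:=(P_{n_{i+1}}-P_{n_i})x\quad(1\le i<m),\qquad v_m:=x-P_{n_m}x.
$$

With $\lambda_i:=\alpha_1+\dots+\alpha_i$, the second argument of $h$ in (12) is $p:=\sum_{i=1}^m\lambda_iv_i$.

Put $\mu_0:=0$ and $\mu_i:=(1-2^{-i})\lambda_i$ for $1\le i\le m$, with the convention $1/\mu_{m+1}:=0$. For $1\le l\le m$,
$$\frac{\mu_l}{\mu_{l+1}}\le\frac{1-2^{-l}}{1-2^{-l-1}}\le1-2^{-l-1},$$
and therefore

$$
\sigma_l:=\frac1{\mu_l}-\frac1{\mu_{l+1}}\ge\frac{2^{-l-1}}{\mu_l}.\tag{13}
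$$

Define

$$
p_l:=\sum_{i=0}^{l}\mu_iv_i\quad(0\le l\le m),\qquad z_l:=\sum_{i=0}^{l-1}\Big(1-\frac{\mu_i}{\mu_l}\Big)v_i\quad(1\le l\le m+1).
$$

Then $p_0=0$ and $z_{m+1}=x$. For $1\le l\le m$ we have

$$
z_{l+1}-z_l=\sigma_lp_l,
$$

and both $z_l$ and $q_l:=p_{l-1}/\mu_l$ belong to $\mathcal H_{n_l}\cap\mathbb B$. Choose $\hat z_l,\hat q_l\in S_{n_l,l}$ within distance $4^{-l}$ of $z_l,q_l$, respectively, and put $\hat z_{m+1}:=x$.

Fix $1\le l\le m$. We first change the base point from $\hat z_{l+1}$ to $\hat z_l$. By (13), the vector $\hat p_l:=(\hat z_{l+1}-\hat z_l)/\sigma_l$ satisfies
$$\|\hat p_l-p_l\|\le2\cdot4^{-l}/\sigma_l\le4\cdot2^{-l}\mu_l.$$
By (8), $h(\hat z_{l+1},\hat p_l)\le h(\hat z_l,\hat p_l)$. Hence

$$
h(\hat z_{l+1},p_l)\le h(\hat z_l,p_l)+8\cdot2^{-l}\mu_l.\tag{14}
$$

Next we remove the last block of $p_l$. Let $y:=y(\hat z_l,\hat q_l)$ and $\nu:=\nu_l(n_l)$. Then
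$$\langle y,q_l\rangle\le h(\hat z_l,q_l)+2\cdot4^{-l}\le h(\hat z_l,q_l)+2^{-l}.$$
Moreover, $\|P_\nu v_l\|\le\|(P_\nu-P_{n_l})x\|$, so (9) and (10) give
$$\langle y,v_l\rangle\le\|P_\nu v_l\|+\|y-P_\nu y\|\le2\cdot2^{-l}.$$
Since $p_l=\mu_l(q_l+v_l)$, it follows that

$$
h(\hat z_l,p_l)\le\langle y,p_l\rangle\le h(\hat z_l,p_{l-1})+3\cdot2^{-l}\mu_l.\tag{15}
$$

Adding (14) and (15) over $l=1,\dots,m$ yields $h(x,p_m)\le11\sum_l2^{-l}\lambda_l$. Also $\|p-p_m\|\le\sum_l2^{-l}\lambda_l$. Thus

$$
h(x,p)\le12\sum_{l=1}^m2^{-l}\lambda_l\le24\sum_{j=1}^m2^{-j}\alpha_j,
$$

which is (12).

*Step 3: The selection.* For each $m$, the set
$$\Big\{\big(\langle y,x-P_{n_j}x\rangle-24\cdot2^{-j}\big)_{j=1}^m:\ y\in\Phi(x)\Big\}\subset\mathbb R^m$$
is compact and convex. If it missed $(-\infty,0]^m$, strict separation would give nonnegative weights violating (12). Since $\Phi(x)$ is weakly compact, we conclude that there is $\phi(x)\in\Phi(x)$ with

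$$
\langle\phi(x),x-P_{n_j(x)}x\rangle\le24\cdot2^{-j}\qquad\text{for all }j\ge1.\tag{16}
$$

The nets do not depend on $t$, and the countably many minimizers $y(z,q)$ can be chosen measurably in $t$. The integers $\nu_j(n)$ and $n_j(x)$ are then measurable functions of $t$. For fixed $x$, the pairs $(t,y)$ with $y\in\Phi(t,x)$ satisfying the inequalities (16) form a set in $\mathcal I\otimes\mathcal B$. Hence $\phi(\cdot,x)$ can be chosen measurable.

Finally, fix $t$ and let $x_k\rightharpoonup x$ in $\mathbb B$. By (11),
$$\|P_{n_j(x_k)}x_k-x\|\le\|P_{N_j}(x_k-x)\|+\|x-P_jx\|,$$
and the first term on the right tends to zero as $k\to\infty$. Together with (16), this gives
$$\limsup_k\,\langle\phi(x_k),x_k-x\rangle\le24\cdot2^{-j}+\|x-P_jx\|.$$
Letting $j\to\infty$ proves (7). ∎

## 5 Existence results

Put $\gamma(t):=a_1(t)+\int_0^ta_2(t,s)\,ds$. With $c$ and $d$ from $(\mathcal H^F_{\rm sel})$, let $\theta$ be the solution of

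$$
\dot\theta=2(c+\gamma)\theta+2(d+\gamma)+L_C,\qquad\theta(0)=\|x_0\|.
$$

It is nonnegative and nondecreasing.

**Theorem 9.** *Assume $(\mathcal H^C)$, $(\mathcal H_1^f)$, $(\mathcal H_2^f)$ and $(\mathcal H^F_{\rm sel})$. Then, for every $x_0\in C(0)$, problem (1) has a solution $x\in\operatorname{AC}(I;\mathcal H)$ with*

$$
\|x(t)\|\le\theta(t)\quad\text{for all }t\in I,\qquad\|\dot x(t)\|\le\dot\theta(t)\quad\text{for a.e. }t\in I.
$$

*Condition $(\mathcal H^F_{\rm sel})$ holds, in particular, whenever*

$$
F(t,x)\supset\sum_{i=1}^N\varphi_i(t,x)F_i(t,x),
$$

*where the $\varphi_i\ge0$ are bounded, measurable in $t$ and continuous in $x$, and each $F_i$ is of one of the following types:*

*(a) $F_i$ satisfies $(\mathcal H^F_{\rm usc})$ or $(\mathcal H^F_{\rm mix})$, and is asymptotically dissipative, as happens in both cases of Lemma 4;*

*(b) $F_i$ satisfies $(\mathcal H^F_{\rm usc})$ and $(\mathcal H^F_{\rm osl})$;*

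*(c) $F_i$ satisfies $(\mathcal H^F_{\rm lip})$.*

*Proof.* *Step 0: The second assertion.* By Lemma 5, it suffices to treat a single $F_i$. Under $(\mathcal H^F_{\rm usc})$ there are selections measurable in $t$, and each of them has linear growth and satisfies $\mathcal Kg\subset F_i$. Under $(\mathcal H^F_{\rm mix})$, Proposition 7 provides a selection with these properties, the inclusion holding outside a thin set.

It remains to check (4). For type (a), every selection inherits it from $F_i$. For type (b), take the selection of Proposition 8 and use $\delta^2\le\delta\omega(\delta)$. For type (c), use Proposition 7(iii) and Lemma 4.

We now prove the first assertion, with $g$ given by $(\mathcal H^F_{\rm sel})$.

*Step 1: Approximate solutions.* Let $\tau_n(t):=iT/n$ for $t\in[iT/n,(i+1)T/n)$. We construct $x_n$, one interval at a time, so that $x_n(0)=x_0$ and

$$
\dot x_n=-\zeta_n+u_n+m_n,\qquad\zeta_n(t)\in N(C(t);x_n(t))\quad\text{a.e.},\tag{17}
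$$

where

$$
u_n(t):=(f_1+g)\big(t,x_n(\tau_n(t))\big),\qquad m_n(t):=\int_0^{\tau_n(t)}f_2(t,s,x_n(s))\,ds.
$$

Suppose that $x_n$ is known on $[0,iT/n]$ and that $\|x_n\|\le\theta$ there. On the next interval, $u_n$ and $m_n$ are known measurable functions. Since $\theta$ is nondecreasing,
$$\|u_n\|+\|m_n\|\le b:=(c+\gamma)\theta+d+\gamma.$$
Proposition 1 extends $x_n$ to this interval, with $x_n(t)\in C(t)$ and

$$
\|\zeta_n\|\le b+L_C,\qquad\|\dot x_n\|\le2b+L_C=\dot\theta\quad\text{a.e.}
$$

Hence the bound $\|x_n\|\le\theta$ persists, and the construction reaches $T$.

By the Dunford–Pettis theorem, we may pass to a subsequence along which $\dot x_n$, $u_n$ and $\zeta_n$ converge weakly in $L^1(I;\mathcal H)$. Denote the limits by $\dot x$, $u$ and $\zeta$, where $x(t):=x_0+\int_0^t\dot x$. Then $x_n(t)\rightharpoonup x(t)$ for every $t$, and $x$ satisfies both bounds in the statement.

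*Step 2: Strong convergence.* Put

$$
R:=1+\theta(T),\qquad e_n:=x_n-x,\qquad\delta(t):=\limsup_n\|e_n(t)\|,\qquad\Delta(t):=\max_{[0,t]}\delta.
$$

The function $\delta$ is continuous, since $|\delta(t)-\delta(s)|\le2|\theta(t)-\theta(s)|$. For a.e. $t$, we test each of the three terms of (17) against $e_n(t)$.

For the normal term, apply (3) to the points $x_n(t)$ and $x_l(t)$ of $C(t)$, and let $l\to\infty$. Since $e_l(t)\rightharpoonup0$, we obtain
$$\langle-\zeta_n(t),e_n(t)\rangle\le\frac{b(t)+L_C(t)}{2\rho}\big(\delta(t)^2+\|e_n(t)\|^2\big).$$
Therefore

$$
\limsup_n\,\langle-\zeta_n(t),e_n(t)\rangle\le\frac{b(t)+L_C(t)}{\rho}\,\delta(t)^2.\tag{18}
$$

The points $\xi_n:=x_n(\tau_n(t))$ lie in $R\mathbb B$ and satisfy $\|\xi_n-x_n(t)\|\to0$. Thus $\xi_n\rightharpoonup x(t)$, $\operatorname{dist}(\xi_n,C(t))\to0$ and $\limsup_n\|\xi_n-x(t)\|=\delta(t)$. Let $k$ be the sum of the functions $k_R$ given by (4) for $f_1$ and $g$. Then

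$$
\limsup_n\,\langle u_n(t),e_n(t)\rangle\le k(t)\,\delta(t)\,\omega(\delta(t)).\tag{19}
$$

For the memory term, $\{x_n(s)\}\subset C(s)\cap R\mathbb B$. Lemma 2 and $(\mathcal H_2^f)$ give, for a.e. $s<t$,
$$\limsup_n\,\langle f_2(t,s,x_n(s)),e_n(t)\rangle\le\kappa_R(t,s)\,\omega(\delta(s))\,\delta(t).$$
These inner products are dominated by $2R(1+R)a_2(t,s)$. By Fatou's lemma for upper limits,

$$
\limsup_n\,\langle m_n(t),e_n(t)\rangle\le\delta(t)\int_0^t\kappa_R(t,s)\,\omega(\delta(s))\,ds.\tag{20}
$$

Now $\frac12\|e_n(t)\|^2=\int_0^t\langle\dot x_n-\dot x,e_n\rangle\,ds$. The integrand is dominated by $4R\dot\theta$, and $\langle\dot x(s),e_n(s)\rangle\to0$ a.e. Define the integrable function
$$K(t):=k(t)+\frac{b(t)+L_C(t)}\rho+\int_0^t\kappa_R(t,s)\,ds.$$
Fatou's lemma and (18)–(20) give $\delta(t)^2\le2\int_0^tK\,\Delta\,\omega(\Delta)\,ds$. The right-hand side is nondecreasing in $t$, so it also bounds $\Delta(t)^2$. Since $\Delta$ is nondecreasing, we deduce

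$$
\Delta(t)\le Y(t):=2\int_0^tK(s)\,\omega(\Delta(s))\,ds.
$$

For $\varepsilon>0$ we have $\dot Y\le2K\omega(Y+\varepsilon)$, whence
$$\int_\varepsilon^{Y(T)+\varepsilon}\frac{ds}{\omega(s)}\le2\|K\|_{L^1}.$$
Letting $\varepsilon\downarrow0$ forces $Y(T)=0$. Therefore $x_n(t)\to x(t)$ in norm, and $x(t)\in C(t)$, for every $t$.

*Step 3: Passage to the limit.* By dominated convergence, $m_n$ tends in $L^1(I;\mathcal H)$ to $t\mapsto\int_0^tf_2(t,s,x(s))\,ds$. Hence (17) yields

$$
\dot x(t)=-\zeta(t)+u(t)+\int_0^tf_2(t,s,x(s))\,ds\quad\text{a.e.}
$$

By (3) and Step 2, for a.e. $t$, every weak subsequential limit $\zeta'$ of $(\zeta_n(t))$ satisfies
$$\langle\zeta',y-x(t)\rangle\le\frac{b(t)+L_C(t)}{2\rho}\|y-x(t)\|^2\qquad\text{for all }y\in C(t).$$
By Lemma 3, so does $\zeta(t)$. Thus $\zeta(t)\in N(C(t);x(t))$ a.e.

Since $x_n(\tau_n(t))\to x(t)$, Lemma 3 and the continuity assumption on $f_1$ also give
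$$u(t)\in f_1(t,x(t))+\mathcal Kg(t,x(t))\quad\text{a.e.}$$
The curve $x$ is absolutely continuous, so $(t,x(t))$ avoids the thin set in $(\mathcal H^F_{\rm sel})$ for a.e. $t$. Therefore $u(t)\in f_1(t,x(t))+F(t,x(t))$ a.e., and $x$ solves (1). ∎

**Remark 1.** The main theorem of [13], including its bounds, is the case in which $\omega(s)=s$, $L_C$ is constant, and $F$ satisfies $(\mathcal H^F_{\rm usc})$ together with one of the hypotheses of Lemma 4. Indeed, the graph measurability assumed there makes each $F(\cdot,x)$ measurable, by the projection theorem. Moreover, a map that is $\ell$-Lipschitz on $A$ increases $\beta(A)$ by a factor of at most $2\ell$, so the assumptions of [13] on $f_1$ and $f_2$ imply ours. Type (c) contains the Lipschitz nonconvex perturbations of [9]. Type (b) contains the one-sided Lipschitz perturbations of [14], with neither compactness hypothesis.

One might hope to avoid selections by asking only that, for each weakly convergent sequence, *some* choice of $y_n\in F(t,x_n)$ satisfy (4). This is not sufficient, even with $k_r=0$ and without constraint or memory.

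**Proposition 10.** *On $\mathcal H=\mathbb R\times\ell^2\times\ell^2$ there is a Hausdorff continuous multifunction $F$ of linear growth, whose values are segments, with the following properties:*

1. *every weakly convergent sequence $(x_n)$ admits a relatively compact sequence $y_n\in F(x_n)$;*
2. *the problem $\dot x\in F(x)$, $x(0)=0$, has no absolutely continuous solution on any interval $[0,T]$ with $T>0$.*

*Proof.* By Hájek and Johanis [11], there is a continuous map $\psi\colon\ell^2\to\ell^2$ such that $\dot u=\psi(u)$ has no solution on any open interval. Dividing $\psi$ by $1+\|\psi\|$ only reparametrizes solutions, so we may assume $\|\psi\|\le1$.

Let $K_s$ be the diagonal operator on $\ell^2$ with entries $e^{-n|s|}$, $n\ge1$. The map $(s,u)\mapsto K_su$ is continuous, and $K_0$ is the identity. For $s\ne0$, the operator $K_s$ is compact and depends continuously on $s$ in operator norm. For $x=(s,u,v)$, let $F(x)$ be the segment with endpoints

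$$
A(x):=(1,\,0,\,|s|\psi(v)),\qquad B(x):=(0,\,K_s\psi(u),\,0).
$$

Let $x_n=(s_n,u_n,v_n)$ converge weakly, so that $s_n\to s$. If $s=0$, then $A(x_n)$ converges in norm. If $s\ne0$, then $(B(x_n))$ is relatively compact. This proves the first assertion.

A solution starting at the origin would satisfy

$$
0\le\dot s\le1,\qquad\dot u=(1-\dot s)K_s\psi(u),\qquad\dot v=\dot\tau\,\psi(v),\qquad\text{where }\tau:=s^2/2.
$$

The function $\tau$ is nondecreasing, and $\|v(t)-v(t')\|\le|\tau(t)-\tau(t')|$. Thus $v=V\circ\tau$ for a Lipschitz map $V$ on $[0,\tau(T)]$. A change of variables gives $V(\sigma)=\int_0^\sigma\psi(V)$ on this interval. By the choice of $\psi$, we must have $\tau(T)=0$. But then $s\equiv0$ and $\dot u=\psi(u)$ on $[0,T]$, which is also impossible. ∎

**Remark 2.** The divergence of $\int_0^1ds/\omega(s)$ cannot be dropped either. If this integral is finite, Shkarin [23], refining the counterexample of Godunov [12], constructs a continuous map $f\colon\mathbb R\times\ell^2\to\ell^2$ with $\|f(t,x)-f(t,z)\|\le\omega(\|x-z\|)$ for which $\dot x=f(t,x)$ has no local solution. All other assumptions of Theorem 9 hold for $C\equiv\ell^2$, $f_1=0$, $f_2=0$ and $F=\{f\}$.

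## 6 A fishery model with switching and threshold effects

We add three nonsmooth mechanisms to the model of [13, Section 7]. Let $\Omega$ be a bounded measurable subset of a Euclidean space, of positive measure, and let $x\in\mathcal H:=L^2(\Omega)$ be the biomass density. The safe set is
$$C(t):=\{x:x\ge b_0(t)\text{ a.e. on }\Omega\},\qquad b_0\in\operatorname{AC}(I;\mathcal H).$$
Local growth and ecological memory are described by any $f_1,f_2$ satisfying $(\mathcal H_1^f)$ and $(\mathcal H_2^f)$, for instance those of [13]. Write $\Sigma(x):=\int_\Omega x$ for the total stock.

First, the fishing effort at each location takes one of two levels $0\le h_1<h_2$:
$$F_1(x):=\{-hx:\ h\colon\Omega\to\{h_1,h_2\}\text{ measurable}\}.$$

Second, an uncertain additional catch is taken where the density exceeds a target $b_1\in\mathcal H$. For $0<e_1<e_2$, put

$$
F_2(x):=\{y\in\mathcal H:\ y(\xi)\in\Gamma(x(\xi)-b_1(\xi))\text{ a.e.}\},\qquad
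\Gamma(s):=\begin{cases}\{0\},&s<0,\\ [-e_2,0],&s=0,\\ [-e_2,-e_1],&s>0.\end{cases}
$$

This catch is scaled by $\varphi(\Sigma(x))$, where $\varphi\colon\mathbb R\to[0,1]$ is continuous.

Third, extra recruitment with profile $q\in\mathcal H$, $\Sigma(q)>0$, occurs above a critical stock $\sigma_0$. We let $F_3(x)$ be $\{0\}$, the segment $[0,q]$, or $\{q\}$, according as $\Sigma(x)$ is less than, equal to, or greater than $\sigma_0$.

**Proposition 11.** *With $F(x):=F_1(x)+\varphi(\Sigma(x))F_2(x)+F_3(x)$, problem (1) has an absolutely continuous solution for every $x_0\in C(0)$.*

*Proof.* The set $C(t)$ is the translate of a fixed closed convex cone by $b_0(t)$. Hence $(\mathcal H^C)$ holds with $L_C=\|\dot b_0\|$.

The values of $F_1$ are closed, as one sees by passing to a.e. convergent subsequences. Since $F_1$ is $h_2$-Lipschitz, it is of type (c).

The map $\Gamma$ is bounded, with closed graph and convex values. The argument of Lemma 3, applied on $\Omega$, shows that $F_2$ satisfies $(\mathcal H^F_{\rm usc})$. Both endpoints of $\Gamma(s)$ are nonincreasing in $s$. Given $y'\in F_2(z)$, take $y=\min\Gamma(x-b_1)$ where $x>z$, and $y=\max\Gamma(x-b_1)$ elsewhere. Then $(y-y')(x-z)\le0$ a.e., so $F_2$ is of type (b).

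Finally, $F_3$ satisfies $(\mathcal H^F_{\rm usc})$ and has compact range, so it is of type (a) by Lemma 4. Theorem 9 applies. ∎

**Remark 3.** The three terms belong to three different earlier frameworks, and the sets $C(t)$ are not ball-compact. The values of $F_1$ at $x\ne0$ are neither convex nor compact. The map $F_2$ has noncompact values and is not lower semicontinuous. The map $F_3$ is neither lower semicontinuous nor one-sided Lipschitz, because of its upward jump in the direction $q$.

## 7 Conclusions and future work

The compactness, one-sided Lipschitz and Lipschitz hypotheses used for Volterra sweeping processes all yield a selection satisfying the same one-sided inequality along weakly convergent sequences. Since that inequality is additive, one existence theorem covers these classes and their mixtures. Proposition 10 shows that the selection has to be chosen before the sequence.

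Theorem 9 gives a sufficient condition for existence only. It says nothing about uniqueness, and the solution set need not be compact, as the example $C\equiv\mathcal H$, $F\equiv\mathbb B$ shows. Two extensions remain to be investigated. The first concerns maximal monotone operators and nonlocal initial conditions, as in [15]; Propositions 7 and 8 do not involve the moving set and remain available there. The second is whether Proposition 8, whose proof uses orthogonal projections, has a counterpart in Banach spaces with uniformly convex dual.
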